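\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\P{\mathcal{P}}
\def\eps{\epsilon}
\def\dn{\downarrow}
\def\up{\uparrow}

\begin{document}

\title{Multilevel Backpressure: Polylogarithmic Buffer Overhead in Bidirectional Networks with Spare Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop a Multilevel Backpressure (MBP) algorithm for divisible traffic in networks of arbitrary topology whose links have a fraction $\eps$ of spare capacity in both directions. Suppose that a schedule that knows the future can serve an arrival sequence with a buffer of size $b_i$ per flow at node $i$, where $b_i$ is given and is at least the capacity incident to $i$. We prove that MBP serves the same sequence with buffers of size $O(b_i\,\eps^{-1}\log^{14}M)$. Here $M$ bounds $\sum_i b_i$, the number of flows and $1/\eps$, and capacities are at least one. Earlier guarantees for general topologies grow at least linearly with path length. No statistical assumption is made on the arrivals. After a central setup that does not depend on the traffic, neighbors exchange $O(1)$ real numbers per flow per slot.
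\end{abstract}

\section{Introduction}
This paper studies how much memory a packet network needs when routes and schedules are chosen online. Traffic for several destinations enters at arbitrary nodes and times. Each node must divide its links among the flows it holds, knowing nothing of future arrivals and learning of distant ones only at the speed of one hop per slot. The goal is to keep every queue nearly as short as a planner with complete foresight could.

The backpressure (BP) algorithm \cite{TE} gives each link to the flow whose queue length drops most across it. It needs no traffic statistics, and balancing rules of this type remain stable even when an adversary picks the arrivals \cite{AL,AKOR,ABS}.

The weakness of BP is that it stores its routing information as piles of packets. Traffic moves only down a slope of queue lengths, so a path of $L$ hops can require queues of order $L$ \cite{BSS}. The same factor appears in the worst case theory. The buffer bounds in \cite{AKOR} are polynomial in the size of the network. Those in \cite{ABS} exceed the buffers of an optimal schedule by a factor of order $L/\eps$, when a fraction $\eps$ of the packets may be dropped. Logarithmic buffers are known for paths and trees with one destination \cite{DLNO,PR}, and tradeoffs between buffers and bandwidth are known on a line \cite{MPR}. These topologies offer no choice of routes.

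Zargham, Ribeiro and Jadbabaie \cite{ZRJ} proposed to route by queue priorities, which they update along a locally computed approximation of the dual Newton direction. Their simulations show much shorter queues, particularly when the arrival rates switch quickly, but their analysis does not quantify this gain. Second order balancing had been tested in \cite{MS}. Later, Yu and Neely \cite{YN} obtained bounded queues for a static utility maximization problem, with a bound that depends on the norms of the optimal rates and multipliers. Static flow problems can also be preconditioned with a hierarchy of cuts \cite{Racke,Sherman}, and the unpreconditioned form of that method is local \cite{LS}. To our knowledge, it has remained open whether any choice of priorities removes the factor $L$ in general networks when the traffic changes arbitrarily.

We first define the model and the clairvoyant benchmark (Section \ref{prelim}). In Section \ref{mbp} we build a hierarchy of clusters and use it to construct the priorities. The hierarchy draws on R\"acke's decomposition \cite{Racke}, on boundary linked expander decompositions \cite{GRST,LRW} and on the cut-matching game \cite{KRV}. Exponential penalties on cuts come from Sherman \cite{Sherman}. We prove the versions that we need. In Section \ref{analysis} we bound the queues. Section \ref{varying} treats time varying arrival rates and shows that a logarithmic overhead is unavoidable.

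Our main contribution is Theorem \ref{main}, which replaces the factor $L$ by a polylogarithm for every topology, any number of flows and every arrival sequence that the benchmark can serve. It requires a fraction $\eps$ of spare capacity in both directions of each link, and a one time setup that uses the topology and the buffer sizes. The hierarchy is organized by time scale. Each cluster is assigned enough storage to absorb the errors caused by its own communication delay, and the spare capacity is used only to correct these errors. The polylogarithmic losses of hierarchical routing are therefore paid in buffer space rather than in throughput.

\section{Preliminaries}\label{prelim}
Let $\mathcal G=\{\V,\E\}$ be a connected network with at least two nodes and nominal capacities $C_{ij}=C_{ji}\ge1$. Write $C_i=\sum_jC_{ij}$, and write $C(S,S')$ for the capacity from a set $S$ to a disjoint set $S'$. For a vector $x$ on the nodes let $x(S)=\sum_{i\in S}x_i$. Inequalities between vectors are componentwise.

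There are $K$ flows, and flow $k$ has destination $o_k$. In slot $t$ an amount $a_i^k(t)\ge0$ of flow $k$ arrives at node $i$, with $a_{o_k}^k(t)=0$. Link $(i,j)$ has a current capacity $C_{ij}(t)\in[0,C_{ij}]$, which its endpoints observe and which need not be symmetric. Routing variables $r_{ij}^k(t)\ge0$ must satisfy
\begin{equation}\label{cap}
\sum_k r_{ij}^k(t)\le C_{ij}(t).
\end{equation}
We denote their net outflow by $[Ar^k]_i=\sum_j(r_{ij}^k-r_{ji}^k)$.

An online algorithm acts in slot $t$ on the basis of earlier arrivals. Besides \eqref{cap}, it may send up to $\eps C_{ij}$ on each link $(i,j)$, where $0<\eps\le1$. We call this the \emph{reserve}. If $C_{ij}(t)=C_{ij}$, the reserve amounts to links that are faster by the factor $1+\eps$. As in BP, neighbors also exchange control messages in every slot.

Queues start empty. A node that holds too little of a flow scales down its transmissions of that flow, and traffic leaves the network at its destination. Hence, for $i\ne o_k$,
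\begin{equation}\label{queue}
q_i^k(t+1)\le\big[q_i^k(t)-\mathrm{out}_i^k(t)\big]^++\mathrm{in}_i^k(t)+a_i^k(t),
\end{equation}
where $\mathrm{out}$ and $\mathrm{in}$ are the total rates offered, reserve included. All rates below are offered rates.

\subsection{The clairvoyant benchmark}
Fix buffer sizes $b_i\ge C_i$. A sequence of arrivals and current capacities is \emph{$b$-feasible} if there are routing variables $r^*(t)$ satisfying \eqref{cap} such that
\begin{equation}\label{bench}
q^{*k}(t):=\sum_{\tau<t}\big(a^k(\tau)-Ar^{*k}(\tau)\big)
\end{equation}
obeys $|q_i^{*k}(t)|\le b_i$ for all $t$, $k$ and $i\neq o_k$. The variables $r^*$ may depend on the entire sequence. In particular, a sequence is $b$-feasible if some store and forward schedule serves it with a buffer $b_i$ per flow at each node $i$.

Let $M=2^\Lambda$ be the smallest power of two that is at least $\max\{64,b(\V),K,1/\eps\}$. Note that $|\V|\le M$. All implied constants are absolute.

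\subsection{Backpressure with queue priorities}
Given priorities $\lambda_i^k(t)$, the backpressure rule assigns all of $C_{ij}(t)$ to a flow with the largest differential $\lambda_i^k(t)-\lambda_j^k(t)$, provided that it is positive. Thus $r(t)$ maximizes
\begin{equation}\label{bp}
\sum_k\sum_i\lambda_i^k(t)\,[Ar^k]_i
\end{equation}
subject to \eqref{cap}. BP takes $\lambda=q$, and \cite{ZRJ} obtains $\lambda$ from approximate Newton steps. We keep the rule \eqref{bp} and let $\lambda_i^k$ be a sum of terms, one for each cluster that contains $i$.

\section{Multilevel Backpressure}\label{mbp}
Consider partitions $\P_0,\dots,\P_\Lambda$ of $\V$, each refining the next, where $\P_0$ consists of the single nodes and $\P_\Lambda=\{\V\}$. Their parts are called clusters, and equal sets at different levels count as different clusters. If $i\in U\in\P_\ell$, define
\begin{equation}
\nu_\ell(i)=2^{-\ell}b_i+C(\{i\},\V\setminus U).
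\end{equation}
The first term is the rate that fills the buffer of $i$ in $2^\ell$ slots. The second is the rate at which traffic can enter $U$ at $i$. We have $\nu_\ell\ge\nu_{\ell+1}\ge1/M$ and $\nu_\ell(\V)\le2M$.

\begin{proposition}\label{hier}
The partitions can be chosen so that, for all $\ell<\Lambda$, $W\in\P_{\ell+1}$ and $S\subseteq W$,
\begin{align}
\min\{\nu_\ell(S),\nu_\ell(W\setminus S)\}&\le9\Lambda^2\,C(S,W\setminus S),\label{H1}\\
\nu_\ell(W)&\le4\nu_{\ell+1}(W),\label{H2}
\end{align}
and, for all $\ell\le\Lambda$ and $S\subseteq\V$,
\begin{equation}\label{H3}
\nu_\ell(S)\le e^6\big(2^{-\ell}b(S)+5\Lambda\,C(S,\V\setminus S)\big).
\end{equation}
\end{proposition}

\begin{proof}
We use the entropy-like potential familiar from recursive clustering \cite{KVV}. Let $F(x)=x\log_2(Mx)$ for $x\ge1/M$, and $F(x)=0$ for smaller $x$. On $[0,2M]$ its slope lies in $[0,3\Lambda]$. For $x,y\ge1/M$ we have $F(x+y)-F(x)-F(y)\ge\min\{x,y\}$.

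We construct $\P_\ell$ for $\ell=\Lambda-1,\dots,1$. Fix $W\in\P_{\ell+1}$, put $\nu=\nu_{\ell+1}+2^{-\ell-1}b$, and for $U\subseteq W$ put $m(U)=\nu(U)+C(U,W\setminus U)\le2M$. Choose a partition of $W$ that minimizes
\begin{equation}\label{energy}
\sum_U\Big(\tfrac12C(U,W\setminus U)+\Lambda^{-2}F(m(U))\Big).
\end{equation}
Its parts satisfy $m(U)=\nu_\ell(U)$. The slope of $\Lambda^{-2}F$ is at most $3/\Lambda\le1/2$. We compare the minimizer with two other partitions.

First, split a part $U$ into nonempty sets $S$ and $U\setminus S$, and let $x=C(S,U\setminus S)$. The new values of $m$ are $\nu_\ell(S)+x$ and $\nu_\ell(U\setminus S)+x$. So \eqref{energy} changes by at most $2x-\Lambda^{-2}\min\{\nu_\ell(S),\nu_\ell(U\setminus S)\}$, and therefore
\begin{equation}\label{split}
\min\{\nu_\ell(S),\nu_\ell(U\setminus S)\}\le2\Lambda^2C(S,U\setminus S).
\end{equation}
This also holds for $\ell=\Lambda$, because $\nu_\Lambda(\V)\le1$ and $\mathcal G$ is connected.

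Second, remove a set $S\subseteq W$ from all parts and make it a new part. Let $x=C(S,W\setminus S)$. Let $y$ be the capacity of the links inside $S$ that joined different parts, counting each link once. The first terms of \eqref{energy} change by at most $x-y$ in total. The values of $m$ on the old parts rise by at most $x$ in total, and $m(S)=\nu(S)+x$. Hence $y\le2x+3\nu(S)/\Lambda$. Since $\nu_\ell(S)\le\nu(S)+2y+x$,
\begin{equation}\label{merge}
\nu_\ell(S)\le(1+6/\Lambda)\,\nu(S)+5\,C(S,W\setminus S).
\end{equation}

As $\nu\le2\nu_{\ell+1}$, we get $\nu_\ell(S)\le4\nu_{\ell+1}(S)+5C(S,W\setminus S)$. The same is true for $\ell=0$, since $\nu_0\le2b\le4\nu_1$. Taking $S=W$ gives \eqref{H2}. Taking the side of a cut with the smaller weight under $\nu_{\ell+1}$, and using \eqref{split} at level $\ell+1$, gives \eqref{H1}.

Finally, let $S\subseteq\V$. Applying \eqref{merge} to each $S\cap W$ and adding,
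\[
\nu_\ell(S)\le(1+\tfrac6\Lambda)\big(\nu_{\ell+1}(S)+2^{-\ell-1}b(S)+5C(S,\V\setminus S)\big).
\]
Iterating up to level $\Lambda$ proves \eqref{H3} for $\ell\ge1$. For $\ell=0$ it follows from $\nu_0\le2b$.
\end{proof}

\subsection{Distributed computation of corrections}
We need linear maps that turn node vectors $s^k$ into signed link flows $f^k$, where a negative value means transmission in the opposite direction. Such a map has \emph{congestion $c$ under $\nu$} if $\sum_k|s^k|\le\nu$ implies $\sum_k|f_{ij}^k|\le cC_{ij}$ on every link. An \emph{exchange} is a round in which each link carries $O(1)$ numbers per flow.

Our maps come from random walks. An acyclic flow $f$ with supplies $x$ and absorptions $y$ has throughput $T_i=x_i+\text{inflow}_i=y_i+\text{outflow}_i$. Its walk stops at $i$ with probability $y_i/T_i$ and moves to $j$ with probability $f_{ij}/T_i$. Started from the mass $x$, the walk reproduces $f$. Pushing a signed mass through a walk is a deterministic linear operation that takes one exchange per step. Its congestion under $\nu$ is bounded by the expected link crossings of the mass $\nu$, divided by the capacities.

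\begin{proposition}\label{store}
For each $\ell$ there is a column stochastic matrix $\Gamma_\ell$, with $\Gamma_0=I$, such that
\begin{equation}\label{storage}
\Gamma_\ell\,\nu_\ell\le O(2^{-\ell})\,b.
\end{equation}
A flow with net outflow $s-\Gamma_\ell s$ is given by a linear map that has congestion $O(\Lambda)$ under $\nu_\ell$ and takes $O(2^\ell\Lambda^2)$ exchanges.
\end{proposition}

\begin{proof}
The case $\ell=0$ is immediate. Otherwise, \eqref{H3} and the max-flow min-cut theorem give an acyclic flow with supplies $\nu_\ell$, absorptions at most $e^62^{-\ell}b$ and link loads at most $5e^6\Lambda C_{ij}$. Its throughputs are $O(\Lambda)b_i$.

Modify its walk so that it also stops with probability $1/(2^\ell\Lambda)$ at each visit, and stops in any case after $3\cdot2^\ell\Lambda^2$ steps. This only reduces visits and crossings. Let the columns of $\Gamma_\ell$ be the laws of the endpoint. Starting from $\nu_\ell$, the random stops leave $O(2^{-\ell})b_i$ at node $i$. The forced stop leaves at most $2Me^{-3\Lambda}\le1/M\le2^{-\ell}b_i$.
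\end{proof}

\begin{proposition}\label{mix}
Let $W\in\P_{\ell+1}$. The subgraph induced by $W$ has diameter $O(2^\ell\Lambda^3)$. For vectors $s$ on $W$ with $s(W)=0$, a flow inside $W$ with net outflow $s$ is given by a linear map that has congestion $O(\Lambda^4)$ under $\nu_\ell$ and takes $O(2^\ell\Lambda^5)$ exchanges.
\end{proposition}

\begin{proof}
Write $\nu$ for the restriction of $\nu_\ell$ to $W$, and let $\omega=9\Lambda^2$. We first construct shallow flows and then use them in the cut-matching game \cite{KRV}.

Let $\nu=\nu^++\nu^-$ be a decomposition into nonnegative vectors of equal mass. By \eqref{H1} there is a flow with net outflow $\nu^+-\nu^-$ and $|f_{ij}|\le2\omega C_{ij}$. Take one that minimizes $\sum|f_{ij}|$. Minimum cost flow duality gives integer heights $y_i$ such that $f_{ij}>0$ implies $y_i-y_j\ge1$, and $y_i-y_j\ge2$ implies $f_{ij}=2\omega C_{ij}$.

Consider a nontrivial cut $S=\{i:y_i\ge n\}$, and let $m$ be the weight of its lighter side. No flow enters $S$ and at most $m$ leaves it. So the links that leave $S$ with a drop of two or more have capacity at most $m/(2\omega)$. By \eqref{H1}, the links between heights $n$ and $n-1$ have capacity at least $m/(2\omega)$. Since $\nu_i\ge2^{-\ell}C_i$, each of these two heights carries weight at least $2^{-\ell}m/(2\omega)$. Sweeping from either end, the swept weight thus grows by the factor $1+2^{-\ell}/(2\omega)$ per height until it passes $\nu(W)/2$. Hence there are $O(2^\ell\Lambda^3)$ heights, and the walk of $f$ ends within that many steps. The same growth argument, applied to balls, bounds the diameter.

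Let $P_{ij}$ be the mass that this walk carries from $i$ to $j$ when started from $\nu^+$. The walk of the reversed flow, started from $\nu^-$, carries $P_{ij}$ from $j$ to $i$. In a \emph{mixing step}, mass at $i$ follows the forward walk with probability $\nu_i^+/(2\nu_i)$, follows the reversed walk with probability $\nu_i^-/(2\nu_i)$, and otherwise stays. This step preserves $\nu$ and has congestion at most $2\omega$ under $\nu$.

Start from $\nu$ and perform some mixing steps. Let $x_i\in\mathbb R^W$ be the law of the origin of the mass now at $i$. Put $\bar x=\nu/\nu(W)$ and $\Psi=\sum_i\nu_i\|x_i-\bar x\|^2\le4M$. A further step gives
\[
\nu_ix_i'=\sum_j(P_{ij}+P_{ji})\frac{x_i+x_j}2.
\]
By Jensen's inequality it lowers $\Psi$ by at least $\frac12\sum_{i,j}P_{ij}\|x_i-x_j\|^2$.

Let $\xi_i$ be the inner product of $x_i-\bar x$ with a standard Gaussian vector. By the Paley--Zygmund inequality, $\sum_i\nu_i\xi_i^2\ge\Psi/2$ with probability at least $1/12$. With probability at least $1-1/M$, all pairs satisfy $(\xi_i-\xi_j)^2\le O(\Lambda)\|x_i-x_j\|^2$. Fix a vector with both properties, and split $\nu$ into $\nu^+$ and $\nu^-$ at a weighted median $c$ of $\xi$. Since $\xi$ has mean zero under $\nu$,
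\[
\sum_{i,j}P_{ij}(\xi_i-\xi_j)^2\ge\sum_i\nu_i(\xi_i-c)^2\ge\Psi/2.
\]
The step therefore multiplies $\Psi$ by at most $1-\Omega(1/\Lambda)$.

The probability of having moved from $i$ to $j$ is $\nu_jx_j(i)/\nu_i$. After $O(\Lambda^2)$ steps it is within $1/(2M^2)$ of $\nu_j/\nu(W)$ for all $i$ and $j$. Now push vectors $s^k$ with $s^k(W)=0$ and $\sum_k|s^k|\le\nu$ through these steps. What remains has total absolute mass at most $1$, and we route it on a breadth first spanning tree of $W$.
\end{proof}

For $U\in\P_\ell$ let $U^+$ be its parent in $\P_{\ell+1}$, and define
\begin{equation}
w_U=\nu_\ell(U),\qquad\rho_U=\frac{\nu_\ell\mathbf 1_U}{w_U},\qquad\mu_U=\Gamma_\ell\rho_U.
\end{equation}
The probability vector $\mu_U$ describes where $U$ stores its errors. It may extend outside $U$, and it is a point mass when $\ell=0$.

Suppose that the clusters $U\in\P_\ell$ request corrections $u_U^k$ with $\sum_k|u_U^k|\le\sigma w_U$. Put $s^k=\sum_Uu_U^k\rho_U$ and $\tilde s^k=\sum_Uu_U^k\rho_{U^+}$. Then $\sum_k|s^k|\le\sigma\nu_\ell$, and $\sum_k|\tilde s^k|\le4\sigma\nu_{\ell+1}$ by \eqref{H2}. Also, $s^k-\tilde s^k$ sums to zero on every parent cluster. Propositions \ref{store} and \ref{mix} provide flows with net outflows $\Gamma_\ell s^k-s^k$, $s^k-\tilde s^k$ and $\tilde s^k-\Gamma_{\ell+1}\tilde s^k$. Their sum has net outflow
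\begin{equation}\label{corr}
\sum_{U\in\P_\ell}u_U^k\,(\mu_U-\mu_{U^+})
\end{equation}
and loads each link by $O(\sigma\Lambda^4)C_{ij}$. We set $\sigma=c_1\eps/\Lambda^5$, with the constant $c_1\le1$ so small that all levels together fit in the reserve.

\subsection{Node level protocol}
Let $O_\ell^k$ be the cluster of level $\ell$ that contains $o_k$. The algorithm keeps a counter $z_U^k$ for each flow and each cluster of level below $\Lambda$. It also keeps counters $p_\ell^k$, $1\le\ell\le\Lambda$, for traffic that is waiting in the storage of $O_\ell^k$. All counters start at zero. Writing $\Delta$ for the change over one slot,
\begin{align}
\Delta z_U^k&=-[Ar^k](U)-u_U^k+
\begin{cases}a^k(U),&o_k\notin U,\\-v_\ell^k,&U=O_\ell^k,\end{cases}\label{z}\\
\Delta p_\ell^k&=a^k(O_\ell^k\setminus O_{\ell-1}^k)+v_\ell^k-v_{\ell-1}^k+\phi_\ell^k.\label{p}
\end{align}
Here $v_\ell^k=v_\ell^{k\dn}-v_\ell^{k\up}$ is a net transfer from level $\ell+1$ to level $\ell$, with $v_\Lambda^k=0$, and $\phi_\ell^k\ge0$ is fictitious traffic. Neither of them moves any data.

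Level $\ell$ works in epochs of $h_\ell=c_22^\ell\Lambda^6$ slots, where $c_2$ is a large integer constant. Put
\begin{equation}
N_U=h_\ell w_U\ge b(U),\qquad\eta=c_3\sigma/\Lambda,\qquad\kappa=80\eta,
\end{equation}
where $c_3$ is a small constant. When the flow $k$ is understood we write $w_\ell$ and $N_\ell$ for the values at $O_\ell^k$.

During an epoch, level $\ell$ uses the values $\hat z$ and $\hat p$ that the counters had at the start of its previous epoch. In the first epoch these are zero. It forms the prices
\begin{equation}\label{prices}
\hat\psi_U^k=\sinh(\eta\hat z_U^k/N_U),\qquad\hat g_\ell^k=\exp(\eta\hat p_\ell^k/N_\ell),
\end{equation}
with $\hat g_0^k=0$. For $U=O_\ell^k$ it also forms the transfer weights
\begin{equation}\label{weights}
\begin{aligned}
W_\ell^{k\dn}&=e^{-\kappa}\hat g_{\ell+1}^k-e^{\kappa}\hat g_\ell^k+\hat\psi_U^k,\\
W_\ell^{k\up}&=e^{-\kappa}\hat g_\ell^k-e^{\kappa}\hat g_{\ell+1}^k-\hat\psi_U^k.
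\end{aligned}
\end{equation}
The resulting protocol is Algorithm \ref{alg}. Rates that it does not assign are zero.

\begin{algorithm}[t]\small
\caption{Multilevel Backpressure in slot $t$}\label{alg}
\For{all clusters $U\in\P_\ell$ with $\ell<\Lambda$}{
For one flow with the largest $|\hat\psi_U^k|$, set $u_U^k=\sigma w_U\,\mathrm{sign}(\hat\psi_U^k)$\;
Among the flows with $o_k\in U$, set $v_\ell^{k\dn}=3w_U$ for one with the largest $W_\ell^{k\dn}$, if this weight is positive. Choose $v_\ell^{k\up}$ from $W_\ell^{k\up}$ in the same way\;
For each flow with $o_k\in U$ and $\hat p_{\ell+1}^k<0$, set $\phi_{\ell+1}^k=15w_{U^+}$\;}
\For{all nodes $i$}{
Compute $\lambda_i^k=\sum_{U\ni i}\hat\psi_U^k$ and exchange it with the neighbors\;
Transmit at the rates $r_{ij}^k$ given by \eqref{bp}\;
Transmit the correction flows \eqref{corr} in the reserve\;}
\end{algorithm}

The protocol uses only communication between neighbors. Each counter is a sum of running totals held by the nodes of its cluster. At the start of an epoch the nodes record these totals. They add them along breadth first trees of the clusters at levels $\ell$ and $\ell+1$ and broadcast the sums. This fixes $\hat\psi,u,v,\phi$ for the next epoch, and the nodes then compute the corresponding flows \eqref{corr}.

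By Propositions \ref{store} and \ref{mix}, all of this takes $O(2^\ell\Lambda^5)$ exchanges. The $\Lambda$ levels take turns, one exchange per slot, so level $\ell$ finishes within $h_\ell$ slots. Each link thus carries $O(K)$ real numbers per slot, as it does in BP.

\section{Stability Analysis}\label{analysis}
We first bound the counters and then deduce the bound on the queues. The idea is to subtract from each counter a bounded reference value defined by the clairvoyant schedule. Arrivals cancel in the difference, which therefore moves slowly, so the delayed prices remain accurate. Errors in $\hat\psi$ are paid for by the corrections $u$, and errors in $\hat g$ by the margins $e^{\pm\kappa}$ in \eqref{weights}.

\begin{proposition}\label{count}
For every $b$-feasible sequence, Algorithm \ref{alg} keeps $|z_U^k|\le O(\Lambda/\eta)N_U$ and $|p_\ell^k|\le O(\Lambda/\eta)N_\ell$ at all times.
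\end{proposition}

\begin{proof}
\emph{Reference values.} Fix a flow and omit its index. Let $D_\ell=b(O_\ell)\le N_\ell$, and let
\[
I_\ell(t)=-\sum_{\tau<t}[Ar^*(\tau)](O_\ell)
\]
be the cumulative net inflow to $O_\ell$ under $r^*$. Set $m_\ell(0)=0$, and let $m_\ell(t+1)$ be the point of the interval $I_\ell(t+1)+[-D_\ell,D_\ell]$ closest to $m_\ell(t)$. This is the play operator of hysteresis theory \cite{KP}. Note that $m_\Lambda=I_\Lambda=0$.

Let $x_\ell^\dn$ and $x_\ell^\up$ be the positive and negative parts of $\Delta m_\ell$. They are at most those of $\Delta I_\ell$. Summing over the flows with $O_\ell^k=U$ therefore gives
\begin{equation}\label{xcap}
\sum_kx_\ell^{k\dn}\le w_U,\qquad\sum_kx_\ell^{k\up}\le w_U.
\end{equation}

Let $a_\ell=a(O_\ell\setminus O_{\ell-1})$, and let $R_\ell(t)=\sum_{\tau<t}a_\ell(\tau)$. Define
\[
z_U^*=\begin{cases}q^*(U),&o_k\notin U,\\I_\ell-m_\ell,&U=O_\ell,\end{cases}
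\qquad p_\ell^*=R_\ell+m_\ell-m_{\ell-1}.
\]
Then $|z_U^*|\le b(U)$. Since $R_\ell+I_\ell-I_{\ell-1}=q^*(O_\ell\setminus O_{\ell-1})$, the sequence $y=m_{\ell-1}-R_\ell$ stays within $D_{\ell-1}+b(O_\ell\setminus O_{\ell-1})=D_\ell$ of $I_\ell$. Hence $|p_\ell^*|=|m_\ell-y|\le2D_\ell$.

After a slot in which $m_\ell$ rises, it sits at the bottom of its interval, so $m_\ell\le y$. After a slot in which it falls, $m_\ell\ge y$. In both cases, and also if $m_\ell$ does not move, $s_\ell=[y-m_\ell]^+$ satisfies
\begin{equation}\label{play}
x_\ell^\dn+\Delta s_\ell\le[\Delta y]^+\le x_{\ell-1}^\dn.
\end{equation}

Let $\alpha_\ell=e^{4\kappa\ell}$ and $\beta_\ell=e^{4\kappa(2\Lambda-\ell)}$. For small $c_3$ we have $1\le\alpha_\ell\le\beta_\ell\le e^{8\kappa\Lambda}\le2$. Define the shifted counters
\[
\zeta_U=z_U-z_U^*,\qquad\pi_\ell=p_\ell-\alpha_\ell p_\ell^*+(\beta_\ell-\alpha_\ell)s_\ell.
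\]
From \eqref{z}, \eqref{p}, \eqref{play} and $a_\ell\ge0$,
\begin{align}
\Delta\zeta_U={}&-[A(r-r^*)](U)-u_U\nonumber\\
&-\mathbf 1\{U=O_\ell\}\,(v_\ell-x_\ell^\dn+x_\ell^\up),\label{dz}\\
\Delta\pi_\ell\le{}&v_\ell-v_{\ell-1}+\phi_\ell\nonumber\\
&-\beta_\ell(x_\ell^\dn-x_{\ell-1}^\dn)-\alpha_\ell(x_{\ell-1}^\up-x_\ell^\up).\label{dp}
\end{align}

\emph{Accuracy of the prices.} By \eqref{cap}, \eqref{xcap} and \eqref{dz},
\begin{equation}\label{speed}
\sum_k|\Delta\zeta_U^k|\le13w_U.
\end{equation}
Since $w_{\ell-1}\le4w_\ell$ by \eqref{H2}, we also have $|\Delta(p_\ell-p_\ell^*)|\le35w_\ell$. Moreover, $\pi_\ell$ differs from $p_\ell-p_\ell^*$ by at most $2D_\ell$.

Any observation of a level $\ell$ counter that is used in slot $t$ was taken at most $2h_\ell$ slots before time $t+1$. Consequently
\[
|\hat z_U-\zeta_U(t+1)|\le80N_U,\qquad|\hat p_\ell-\pi_\ell(t+1)|\le80N_\ell.
\]
The second bound holds whether $\hat p_\ell$ was observed by level $\ell$ or by level $\ell-1$.

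Let $\psi_U^k$ and $g_\ell^k$ be the prices \eqref{prices} evaluated at $\zeta(t+1)$ and $\pi(t+1)$, with $g_0^k=0$. Let $\chi_U=\max_k\cosh(\eta\hat z_U^k/N_U)$. Then
\begin{equation}\label{acc}
|\psi_U^k-\hat\psi_U^k|\le2\kappa\chi_U,\qquad e^{-\kappa}g_\ell^k\le\hat g_\ell^k\le e^\kappa g_\ell^k.
\end{equation}

\emph{Drift.} Consider the Lyapunov function
\[
\Phi=\sum_{k,U}\frac{N_U}{\eta}\cosh\frac{\eta\zeta_U^k}{N_U}
+\sum_{k,\,\ell\ge1}\frac{N_\ell}{\eta}\exp\frac{\eta\pi_\ell^k}{N_\ell}.
\]
By convexity, $\Delta\Phi$ is at most the inner product of the increment with the gradient at time $t+1$. With \eqref{speed} and \eqref{acc} this gives
\begin{equation}\label{drift}
\Delta\Phi\le\sum_{k,U}\hat\psi_U^k\Delta\zeta_U^k+\sum_{k,\,\ell\ge1}g_\ell^k\Delta\pi_\ell^k+26\kappa\sum_Uw_U\chi_U.
\end{equation}
Substituting \eqref{dz} and \eqref{dp} produces four groups of terms.

The routing terms add up to $-\sum_{k,i}\lambda_i^k[A(r^k-r^{*k})]_i$. This is nonpositive because $r$ maximizes \eqref{bp}.

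The correction terms of $U$ equal $-\sigma w_U\max_k|\hat\psi_U^k|$, which is at most $-\sigma w_U(\chi_U-1)$.

The fictitious traffic contributes $g_\ell^k\phi_\ell^k\le30w_\ell$, because $\phi_\ell^k>0$ implies $\hat g_\ell^k<1$.

The remaining terms are those in $v$ and $x$. For a given flow and $U=O_\ell$ with $\ell<\Lambda$, they are
\begin{align}
&v_\ell^\dn(g_\ell-g_{\ell+1}-\hat\psi_U)+v_\ell^\up(g_{\ell+1}-g_\ell+\hat\psi_U)\nonumber\\
&-x_\ell^\dn(\beta_\ell g_\ell-\beta_{\ell+1}g_{\ell+1}-\hat\psi_U)\nonumber\\
&-x_\ell^\up(\alpha_{\ell+1}g_{\ell+1}-\alpha_\ell g_\ell+\hat\psi_U).\label{virt}
\end{align}
By \eqref{acc}, the first line is at most $-v_\ell^\dn W_\ell^\dn-v_\ell^\up W_\ell^\up$. The algorithm minimizes the sum of this expression over the flows with $o_k\in U$, subject to a total rate of at most $3w_U$ in each direction. We compare it with
\[
\tilde v_\ell^\dn=e^{2\kappa}\beta_{\ell+1}x_\ell^\dn+\gamma_\ell,\qquad
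\tilde v_\ell^\up=e^{2\kappa}\alpha_\ell x_\ell^\up,
\]
where $\gamma_\ell=3^{-\ell}\kappa/(KM)$. These rates are allowed by \eqref{xcap}. Using \eqref{acc} again,
\begin{align*}
-W_\ell^\dn&\le e^{2\kappa}g_\ell-e^{-2\kappa}g_{\ell+1}-\hat\psi_U,\\
-W_\ell^\up&\le e^{2\kappa}g_{\ell+1}-e^{-2\kappa}g_\ell+\hat\psi_U.
\end{align*}
Because $\beta_\ell=e^{4\kappa}\beta_{\ell+1}$ and $\alpha_{\ell+1}=e^{4\kappa}\alpha_\ell$, every product of an $x$ with a $g$ now cancels. The sum of \eqref{virt} over these flows is thus at most the sum of
\[
\gamma_\ell(e^{2\kappa}g_\ell-e^{-2\kappa}g_{\ell+1})
+\hat\psi_U(x_\ell^\dn-\tilde v_\ell^\dn+\tilde v_\ell^\up-x_\ell^\up).
\]
By \eqref{xcap} and $w_U\ge1/M$, the terms in $\hat\psi_U$ add up to $O(\kappa\Lambda)w_U\chi_U$. Since $\gamma_{\ell-1}=3\gamma_\ell$ and $e^{2\kappa}-3e^{-2\kappa}\le-1$, the terms in $g$, summed over the levels, are at most $-\gamma_\Lambda\sum_\ell g_\ell$.

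Choose $c_3$ so small that all the terms of order $\kappa\Lambda w_U\chi_U$ together are at most $\sigma w_U\chi_U/2$. Then \eqref{drift} becomes
\[
\Delta\Phi\le-\frac\sigma2\sum_Uw_U\chi_U-\gamma_\Lambda\sum_{k,\ell}g_\ell^k+M^{O(1)}.
\]
The quantities $\sigma,\eta,\gamma_\Lambda,w_U,N_U$ all lie between $M^{-O(1)}$ and $M^{O(1)}$, and $\cosh(\eta\zeta_U^k(t+1)/N_U)\le2\chi_U$. Hence
\[
\Phi(t+1)-\Phi(t)\le-M^{-O(1)}\Phi(t+1)+M^{O(1)}.
\]
As $\Phi(0)\le M^{O(1)}$, induction gives $\Phi(t)\le M^{O(1)}$ for all $t$. Taking logarithms, and recalling that the shifts are $O(N_U)$ and $O(N_\ell)$, we obtain the bound on $|z_U^k|$ and the upper bound on $p_\ell^k$.

It remains to bound $p_\ell^k$ from below. It falls by at most $3w_\ell+3w_{\ell-1}\le15w_\ell$ per slot. It does not fall at all while its value observed by level $\ell-1$ is negative, because then $\phi_\ell^k=15w_\ell$. So $p_\ell^k\ge-30N_\ell$.
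\end{proof}

\begin{theorem}\label{main}
Let $\mathcal G$ be connected, with $C_{ij}=C_{ji}\ge1$, $b_i\ge C_i$ and $0<\eps\le1$. Algorithm \ref{alg} sends at most $C_{ij}(t)+\eps C_{ij}$ units of traffic and $O(K)$ control numbers per link and slot. For every $b$-feasible sequence its queues satisfy
\begin{equation}
q_i^k(t)\le O\!\left(\frac{\log^{14}M}{\eps}\right)b_i\qquad\text{for all }i,k,t.
\end{equation}
\end{theorem}

\begin{proof}
The claims on traffic and messages were shown in Section \ref{mbp}. Fix a flow and define the node vector
\[
Q=\sum_Uz_U(\mu_U-\mu_{U^+})+\sum_{\ell\ge1}p_\ell\,\mu_{O_\ell}.
\]
The vectors $\mu_U-\mu_{U^+}$ telescope along the clusters that contain a given node. Hence a unit routed from $i$ to $j$ changes $Q$ by $\mathbf 1_j-\mathbf 1_i$, and a unit arriving at $i$ changes it by $\mathbf 1_i$. A transfer $v_\ell$ leaves $Q$ unchanged, except at $o_k$ when $\ell=0$. By \eqref{corr}, the corrections subtract from $Q$ the net outflow sent in the reserve. Fictitious traffic only increases $Q$. For $i\ne o_k$ we conclude that
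\[
\Delta Q_i\ge a_i+\mathrm{in}_i-\mathrm{out}_i.
\]

For $t\ge1$, let $\tau<t$ be the last slot with $q_i(\tau)\le\mathrm{out}_i(\tau)$. It exists because $q_i(0)=0$. Iterating \eqref{queue} from $\tau$ gives
\[
q_i(t)\le\mathrm{out}_i(\tau)+Q_i(t)-Q_i(\tau),
\]
where $\mathrm{out}_i(\tau)\le2b_i$.

By \eqref{storage} and \eqref{H2},
\begin{align*}
\sum_{U\in\P_\ell}N_U\mu_U&=h_\ell\Gamma_\ell\nu_\ell\le O(\Lambda^6)\,b,\\
\sum_{U\in\P_\ell}N_U\mu_{U^+}&\le4h_\ell\Gamma_{\ell+1}\nu_{\ell+1}\le O(\Lambda^6)\,b.
\end{align*}
Adding over the levels and using Proposition \ref{count}, we get $|Q_i|\le O(\Lambda^8/\eta)b_i$. Since $\eta=\Theta(\eps/\Lambda^6)$, the theorem follows.
\end{proof}

The setup minimizes \eqref{energy} exactly. For integer $b$ and $C$ it can instead be done in expected time polynomial in $M$, at the cost of the exponent $16$ in place of $14$. To see this, use the two moves in the proof of Proposition \ref{hier} as a local search. A violation of \eqref{merge} is found by a minimum cut computation. The $O(\log|\V|)$ approximation for sparsest cut \cite{LR} either finds a violation of \eqref{split} or certifies that inequality with $O(\Lambda^3)$ in place of $2\Lambda^2$. Each move lowers \eqref{energy} by $\Omega(1/(M\Lambda^2))$. The congestion and the duration in Proposition \ref{mix} then each grow by a factor $O(\Lambda)$. The rest of the setup consists of single commodity flows and Gaussian sampling.

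\section{Time Varying Arrivals}\label{varying}
Theorem \ref{main} applies directly to the situation simulated in \cite{ZRJ}, in which the arrival rates keep switching. In this section the capacities $C_{ij}=C_{ji}\ge1$ are fixed and $\eps\le1/2$. In the two corollaries the algorithm receives no extra capacity, and the reserve is taken from the slack in the load. The first covers the bursty adversary of \cite{AKOR}.

\begin{corollary}\label{window}
Divide time into windows of $T$ slots. Suppose that the arrivals of each window can be routed as a multicommodity flow within the capacities $(1-\eps)TC_{ij}$. Then MBP, configured with $b_i=TC_i$, respects the capacities $C_{ij}$ and keeps $q_i^k(t)=O(TC_i\,\eps^{-1}\log^{14}M)$.
\end{corollary}

\begin{proof}
Run the algorithm with $C_{ij}(t)=(1-\eps)C_{ij}$. In each window let $r^*(t)$ be $1/T$ times the flow for that window. Then $q_i^{*k}$ returns to zero at the end of each window. Within a window, $|q_i^{*k}|$ is at most the window's arrivals of flow $k$ at $i$, and these are at most $TC_i$.
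\end{proof}

\begin{corollary}
Let the arrivals $a_i^k(t)\in[0,1]$ be independent. Suppose that in each slot their means can be routed within the capacities $(1-2\eps)C_{ij}$, with no restriction on how the means change between slots. Given a horizon $H\ge1$ and $\delta\in(0,1)$, set $T=\lceil3\eps^{-2}\ln(|\E|H/\delta)\rceil$. With probability at least $1-\delta$, the bound of Corollary \ref{window} holds for all $t\le H$.
\end{corollary}

\begin{proof}
Later arrivals do not affect these queues, so set them to zero. Split each arrival among simple paths in the same proportions as its mean. The load of a link in a window is then a sum of independent variables in $[0,1]$ with mean at most $(1-2\eps)TC_{ij}$. By Bernstein's inequality it exceeds $(1-\eps)TC_{ij}$ with probability at most $e^{-\eps^2T/3}$. A union bound over links and windows completes the proof.
\end{proof}

The polylogarithm in Theorem \ref{main} cannot be replaced by a constant. This follows from a standard argument for online switching \cite{BFLN}.

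\begin{proposition}
Let $K$ be a power of two, let $K$ flows share one link of unit capacity, and let $b_i=1$. For every deterministic online algorithm with reserve $\eps\le1/2$, some $b$-feasible sequence produces a queue of length at least $\frac14\log_2K$.
\end{proposition}

\begin{proof}
Initially all flows are active. When $n\ge2$ flows are active, inject one unit of each and wait $n/2$ slots. Keep active the $n/2$ flows with the longest online queues, and repeat. A clairvoyant schedule sends exactly these flows during the wait, so its queues never exceed one. The online algorithm sends at most $3n/4$ units. Its average active queue therefore grows by at least $1/4$ in each of the $\log_2K$ rounds.
\end{proof}

\section{Conclusion}
We have shown that the backpressure rule, driven by suitable priorities, needs buffers only polylogarithmically larger than those of a clairvoyant schedule, apart from a factor $1/\eps$. This holds on every topology whose links keep a fraction $\eps$ of spare capacity in both directions, for per flow buffers no smaller than the incident capacity. The amount of signaling is of the same order as in BP.

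The result is theoretical. The exponent is large, and we have not tested the algorithm numerically. We bound queue lengths rather than the delay of individual packets. The optimal dependence on $\log M$ and $\eps$ remains open, as do a distributed setup and the case of one way links that have no reverse reserve.

\end{document}
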